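# Linear robust adaptive model predictive control: A short proof of recursive feasibility and finite-gain stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler, Andina, Soloperto, Müller and Allgöwer proposed an adaptive model predictive control (MPC) scheme for linear systems with affine parametric uncertainty and bounded disturbances. It solves one linearly constrained quadratic program (QP) per time step. Their main theorem gives recursive feasibility, constraint satisfaction and a finite $\mathcal L_2$ gain. It assumes a quadratically stabilizing feedback, an invariant terminal set, initial feasibility and a small adaptation gain. We give a short proof of this theorem under the same assumptions. Feasibility follows from a single monotonicity inequality for the tube update. Stability follows from the Pythagorean inequality for convex projections, applied once to the estimator and once to the QP. The optimal cost has to be bounded in terms of the state only at the initial time, where Hoffman's bound for linear inequalities suffices.

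## I. Introduction

#### Motivation

The robust adaptive MPC scheme in [1] describes its tube by a nominal trajectory and one scalar per prediction step. This keeps the QP small, but it complicates the analysis. A parameter update moves the nominal trajectory, may increase the contraction rate, and changes the cost function. The previous tube therefore cannot simply be reused, and the value function changes at every step. This paper shows that both effects can be handled in a few lines.

#### Related work

In [1, Thm. 1], recursive feasibility is proved with an auxiliary tube. One induction shows that this tube bounds the displacement of the nominal trajectory. A second induction, prepared by a separate estimate of the uncertainty terms, compares three tube sizes. The recent work [2] follows the same route, and it also expresses the inclusion of tube sections by the inequality that we use below.

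The principle that a monotone set propagation yields recursive feasibility is stated in [3, Thm. 1], with monotonicity as an assumption. Our feasibility proof follows this principle and verifies monotonicity directly for the tube of [1]. Schemes in which the previous tube remains a feasible choice, such as [4], [5], avoid the issue at the price of a different and larger QP.

For stability, [1] refers to [4, Thm. 14]. That argument combines an energy bound for the least mean squares (LMS) estimator, a comparison of predicted trajectories, and quadratic bounds on the value functions encountered online. The recent analysis of a different adaptive scheme in [6] also rests on an upper bound for the value function.

Our LMS calculation is that of [4, Lemma 5], with one additional term retained. Regarding the state and the planned inputs as one vector, on which a shift acts, goes back to [7]. Optimality conditions of the QP were used for a robustness analysis of non-adaptive MPC in [8].

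#### Contribution

We prove [1, Thm. 1] for the unchanged algorithm, including all required properties of the estimators. There are two simplifications.

1. The tube update is jointly monotone in the tube section and the parameter set (Lemma 3). The elementary estimates behind this fact are those of [1]. Adding them before any induction removes the auxiliary tube, the error dynamics and one of the two inductions.
2. By convexity, any revision of the planned inputs lowers the cost by a multiple of its squared size. Since the shift is nilpotent, each plan is a sum of shifts of the last $N$ revisions, where $N$ is the horizon. This replaces the quadratic upper bounds on the value functions, which would have to hold uniformly over the online parameter sets. We have not seen this argument in the adaptive MPC literature.

Apart from basic convexity and linear algebra, the only result we import is Hoffman's bound [9].

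#### Outline

Section II introduces the system and the two estimators. Section III states the scheme, proves the theorem, and discusses terminal sets that are not polyhedral. Section IV gives an example concerning such sets, and Section V concludes.

#### Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|x\|_W^2=x^\top Wx$, and $\mathbb B_p=[-\frac12,\frac12]^p$. A *cube* is a set $\bar\theta\oplus\eta\mathbb B_p$ with $\eta\ge0$.

The relation $a\lesssim b$ means $a\le Cb$ for a constant $C>0$ determined by the offline data. In particular, $C$ does not depend on time, the initial state, the initial estimate, the true parameter or the disturbance sequence.

Let $W\succ0$, and let $\pi$ be the point of a closed convex set $\mathcal C$ that is nearest to $y$ in $\|\cdot\|_W$. Then $(c-\pi)^\top W(\pi-y)\ge0$ for all $c\in\mathcal C$. Expanding the square gives the Pythagorean inequality
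$$\|c-\pi\|_W^2+\|\pi-y\|_W^2\le\|c-y\|_W^2,\qquad c\in\mathcal C.\tag{1}$$

## II. Problem setup and parameter estimation

This section recalls the setting of [1] (Sec. II-A) and proves one lemma for each estimator (Sec. II-B and II-C).

### A. Setup

The plant is
$$x_{t+1}=A_{\theta^*}x_t+B_{\theta^*}u_t+d_t,\tag{2}$$
where $x_t,d_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $\theta^*\in\mathbb R^p$ is unknown.

**Assumption 1.** All disturbances $d_t$ lie in a compact polytope $\mathbb D$. The matrices have the form $(A_\theta,B_\theta)=(A_0,B_0)+\sum_{i=1}^p[\theta]_i(A_i,B_i)$. A cube $\Theta_0=\bar\theta_0\oplus\eta_0\mathbb B_p$ containing $\theta^*$ is known.

The constraints are
$$(x_t,u_t)\in\mathcal Z:=\{(x,u)\mid F_jx+G_ju\le1,\ j=1,\dots,q\},\tag{3}$$
with $\mathcal Z$ compact. The regressor is $D(x,u):=[A_1x+B_1u,\dots,A_px+B_pu]$.

### B. Set membership estimation

For $t\ge1$, let $\Theta_t^M$ consist of all $\theta\in\Theta_{t-1}$ that satisfy $x_k-A_\theta x_{k-1}-B_\theta u_{k-1}\in\mathbb D$ throughout the window $\max\{1,t-M-1\}\le k\le t$. The update [1, Alg. 1] computes $\Theta_t=\bar\theta_t\oplus\eta_t\mathbb B_p$ in three steps.

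1. Find the smallest axis-parallel box containing $\Theta_t^M$.
2. Let $\eta_t$ be its largest side length.
3. Let $\bar\theta_t$ be the projection of its midpoint onto $\bar\theta_{t-1}\oplus(\eta_{t-1}-\eta_t)\mathbb B_p$.

**Lemma 1.** Under Assumption 1, $\theta^*\in\Theta_t\subseteq\Theta_{t-1}$ for all $t\ge1$.

*Proof.* Suppose $\theta^*\in\Theta_{t-1}$. Then $\theta^*\in\Theta_t^M\subseteq\Theta_{t-1}$. Hence $\eta_t\le\eta_{t-1}$, and the cube of side $\eta_t$ around the midpoint contains $\theta^*$.

Step 3 acts on each coordinate separately. If the new interval protrudes from the old one, it is slid inwards until the protruding endpoint meets the old endpoint. It then lies in the old interval, and it has lost only points outside the old interval. Thus $\theta^*\in\Theta_t\subseteq\Theta_{t-1}$. ∎

### C. Point estimate

Let $D_t:=D(x_t,u_t)$ and $\tilde x_t:=x_{t+1}-A_{\hat\theta_t}x_t-B_{\hat\theta_t}u_t$. Starting from $\hat\theta_0\in\Theta_0$, the LMS estimate with gain $\mu>0$ is
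$$\hat\theta_{t+1}=\Pi_{\Theta_{t+1}}(y_t),\qquad y_t:=\hat\theta_t+\mu D_t^\top\tilde x_t,\tag{4}$$
where $\Pi$ is the Euclidean projection. We collect the prediction error and the change of the model in
$$\varepsilon_t:=\|\tilde x_t\|+\|\hat\theta_{t+1}-\hat\theta_t\|.$$

**Lemma 2.** Let Assumption 1 hold and let $\mu\|D_t\|^2\le1$ for all $t$. Then, for all $T\in\mathbb N$,
$$\sum_{t=0}^T\varepsilon_t^2\lesssim\|\hat\theta_0-\theta^*\|^2+\sum_{t=0}^T\|d_t\|^2.\tag{5}$$

*Proof.* We have $D_t(\theta^*-\hat\theta_t)=\tilde x_t-d_t$ and $\|y_t-\hat\theta_t\|^2\le\mu\|\tilde x_t\|^2$. Since $\theta^*\in\Theta_{t+1}$,
$$\begin{aligned}
\|\theta^*-\hat\theta_{t+1}\|^2+\|\hat\theta_{t+1}-y_t\|^2
&\overset{(1)}{\le}\|\theta^*-y_t\|^2\\
&\le\|\theta^*-\hat\theta_t\|^2-2\mu\tilde x_t^\top(\tilde x_t-d_t)+\mu\|\tilde x_t\|^2\\
&\le\|\theta^*-\hat\theta_t\|^2-\tfrac\mu2\|\tilde x_t\|^2+2\mu\|d_t\|^2.
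\end{aligned}$$
Sum over $t$ and use $\varepsilon_t\le(1+\sqrt\mu)\|\tilde x_t\|+\|\hat\theta_{t+1}-y_t\|$. ∎

## III. Robust adaptive MPC

We first show that the tube update is monotone (Sec. III-A). We then state the QP (Sec. III-B), prove the theorem (Sec. III-C), and comment on the proof (Sec. III-D).

### A. Monotonicity of polytopic tubes

Let $Q,R\succ0$ be the weights of the stage cost.

**Assumption 2.** There are matrices $K$ and $P\succ0$ such that $A_{cl,\theta}:=A_\theta+B_\theta K$ satisfies
$$A_{cl,\theta}^\top PA_{cl,\theta}+Q+K^\top RK\preceq P,\qquad\theta\in\Theta_0.\tag{6}$$

With $u=Kx+v$, the model becomes $f_\theta(x,v):=A_{cl,\theta}x+B_\theta v$.

The tube shape is a compact polytope $\mathcal P=\{x\mid H_ix\le1,\ i=1,\dots,r\}$. Its gauge $|x|:=\max_iH_ix$ is subadditive and positively homogeneous. By compactness, $|x|>0$ for $x\ne0$. We do not assume $|-x|=|x|$. Define
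$$g(x,v):=\max_{e\in\mathbb B_p}|D(x,Kx+v)e|.$$
The maximum is attained at a vertex of $\mathbb B_p$. Hence $g$ is a maximum of finitely many linear functions, and is subadditive. The function $w_\eta(x,Kx+v)$ of [1] equals $\eta g(x,v)$. The constants of [1] are the nonnegative numbers
$$\rho_\theta:=\max_{x\in\mathcal P}|A_{cl,\theta}x|,\quad L:=\max_{x\in\mathcal P}g(x,0),\quad\bar d:=\max_{d\in\mathbb D}|d|,\quad c_j:=\max_{x\in\mathcal P}(F_j+G_jK)x.$$
Since $x\in|x|\mathcal P$, we have
$$|A_{cl,\theta}x|\le\rho_\theta|x|,\qquad g(x,0)\le L|x|,\qquad(F_j+G_jK)x\le c_j|x|.\tag{7}$$
Since $f_{\theta'}(x,v)-f_\theta(x,v)=D(x,Kx+v)(\theta'-\theta)$, we have, for $\delta\ge0$,
$$|f_{\theta'}(x,v)-f_\theta(x,v)|\le\delta g(x,v)\quad\text{if }\theta'-\theta\in\delta\mathbb B_p.\tag{8}$$

A *section* is a pair $z=(x,s)$ with $s\ge0$, representing the set $x\oplus s\mathcal P$. We order sections by
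$$(x',s')\sqsubseteq(x,s)\quad:\Longleftrightarrow\quad|x'-x|+s'\le s.$$
This relation is transitive by subadditivity. For a cube $\Theta=\theta\oplus\eta\mathbb B_p$, the tube update is
$$\Phi_\Theta(z,v):=\big(f_\theta(x,v),\ (\rho_\theta+\eta L)s+\eta g(x,v)+\bar d\,\big).\tag{9}$$
The tightened constraints are described by $h(z,v):=\max_j\{(F_j+G_jK)x+G_jv+c_js\}$. By (7),
$$z'\sqsubseteq z\quad\Longrightarrow\quad h(z',v)\le h(z,v).\tag{10}$$

**Lemma 3.** For cubes $\Theta'\subseteq\Theta$, sections $z'\sqsubseteq z$ and any $v$, we have $\Phi_{\Theta'}(z',v)\sqsubseteq\Phi_\Theta(z,v)$.

*Proof.* Write $\Theta'=\theta'\oplus\eta'\mathbb B_p$ and $z'=(x',s')$, and let $a:=|x'-x|$. The inclusion of the cubes means that $\delta:=\eta-\eta'\ge0$ and $\theta'-\theta\in\delta\mathbb B_p$. By (7) and (8),
$$\begin{aligned}
|f_{\theta'}(x',v)-f_\theta(x,v)|&\le\rho_{\theta'}a+\delta g(x,v),\\
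g(x',v)&\le g(x,v)+La.
\end{aligned}$$
Applying (8) with $v=0$ on $\mathcal P$ gives $\rho_{\theta'}\le\rho_\theta+\delta L$. Therefore
$$\begin{aligned}
&|f_{\theta'}(x',v)-f_\theta(x,v)|+(\rho_{\theta'}+\eta'L)s'+\eta'g(x',v)+\bar d\\
&\qquad\le(\rho_{\theta'}+\eta'L)(a+s')+\eta g(x,v)+\bar d\\
&\qquad\le(\rho_\theta+\eta L)s+\eta g(x,v)+\bar d.\qquad∎
\end{aligned}$$

### B. The robust adaptive MPC scheme

Fix a horizon $N\ge1$ and a terminal set $\mathcal X_f\subseteq\mathbb R^{n+1}$. A *plan* is a vector $\xi=(x,\mathbf v)$ with $\mathbf v=(v_0,\dots,v_{N-1})$. For $\Theta=\theta\oplus\eta\mathbb B_p$, let $\mathcal F(\Theta)$ be the set of plans for which some $w_0,\dots,w_{N-1}$ satisfy
$$\begin{aligned}
&\bar x_0=x,\quad s_0=0,\\
&\bar x_{k+1}=f_\theta(\bar x_k,v_k),\quad s_{k+1}=\rho_\theta s_k+w_k,\\
&w_k\ge\bar d+\eta\big(Ls_k+g(\bar x_k,v_k)\big),\\
&h((\bar x_k,s_k),v_k)\le1,\qquad k=0,\dots,N-1,\\
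&(\bar x_N,s_N)\in\mathcal X_f.
\end{aligned}\tag{11}$$
These constraints imply $s_k\ge0$, and hence $(\bar x_k,K\bar x_k+v_k)\in\mathcal Z$ for $k<N$. In particular, all feasible plans satisfy $\|\xi\|\lesssim1$.

The cost of a plan under the model $\theta$ is
$$J_\theta(\xi):=\sum_{k=0}^{N-1}\big(\|\hat x_k\|_Q^2+\|K\hat x_k+v_k\|_R^2\big)+\|\hat x_N\|_P^2,$$
where $\hat x_0=x$ and $\hat x_{k+1}=f_\theta(\hat x_k,v_k)$. Thus $J_\theta(\xi)=\xi^\top W_\theta\xi$ for a symmetric matrix $W_\theta$ that is polynomial in $\theta$. The cost vanishes only at $\xi=0$. On the compact cube $\Theta_0$, the matrix $W_\theta$ is therefore bounded, Lipschitz in $\theta$ and uniformly positive definite.

At time $t$, the controller computes
$$\xi_t=(x_t,\mathbf v_t^*):=\arg\min\{J_{\hat\theta_t}(\xi)\mid\xi=(x_t,\mathbf v)\in\mathcal F(\Theta_t)\}\tag{12}$$
and applies $u_t=Kx_t+v^*_{0|t}$, where $v^*_{0|t}$ is the first entry of $\mathbf v_t^*$.

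This is Problem (14) of [1]. It is posed there as a linearly constrained QP, so $\mathcal X_f$ is a polyhedron; other terminal sets are treated in Section III-D. The set $\mathcal F(\Theta)$ is then a projection of a polyhedron, and hence a polyhedron. Consequently, (12) has a unique solution whenever it is feasible.

### C. Theoretical analysis

#### Terminal set

**Assumption 3.** For every section $z\in\mathcal X_f$ and every cube $\Theta\subseteq\Theta_0$, we have $h(z,0)\le1$, and all sections $z^+\sqsubseteq\Phi_\Theta(z,0)$ belong to $\mathcal X_f$.

This follows from [1, Ass. 3] by choosing $\tilde s=|x^+-A_{cl,\bar\theta}x|$ there, so nothing more is assumed.

Define the shift $S\mathbf v:=(v_1,\dots,v_{N-1},0)$. Shifting a plan removes its first stage and appends a stage with $v=0$. By (6), the appended stage cost and the new terminal cost together are at most the old terminal cost. Hence
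$$J_\theta(f_\theta(x,v_0),S\mathbf v)\le J_\theta(x,\mathbf v)-\|x\|_Q^2,\qquad\theta\in\Theta_0.\tag{13}$$
Shifting also preserves feasibility.

**Proposition 1.** Let Assumption 3 hold, let $\Theta'\subseteq\Theta\subseteq\Theta_0$ be cubes, and let $(x,\mathbf v)\in\mathcal F(\Theta)$. If $(x^+,0)\sqsubseteq\Phi_\Theta((x,0),v_0)$, then $(x^+,S\mathbf v)\in\mathcal F(\Theta')$.

*Proof.* Let $z_k=(\bar x_k,s_k)$ satisfy (11), and append $v_N:=0$ and $z_{N+1}:=\Phi_\Theta(z_N,0)$. By (11) and Assumption 3,
$$\Phi_\Theta(z_k,v_k)\sqsubseteq z_{k+1},\qquad h(z_k,v_k)\le1,\qquad k=0,\dots,N.$$
Define $z_0':=(x^+,0)$ and $z'_{k+1}:=\Phi_{\Theta'}(z_k',v_{k+1})$. This is the tube in (11) for $\Theta'$ and $(x^+,S\mathbf v)$, with each $w_k$ at its lower bound.

By hypothesis $z_0'\sqsubseteq z_1$, so Lemma 3 gives $z_k'\sqsubseteq z_{k+1}$ for $k=0,\dots,N$ by induction. Now (10) yields $h(z'_k,v_{k+1})\le1$ for $k<N$. Finally, $z_N'\sqsubseteq\Phi_\Theta(z_N,0)$ yields $z_N'\in\mathcal X_f$. ∎

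#### Closed loop properties

**Theorem 1** ([1, Thm. 1]). Let Assumptions 1–3 hold, and let the QP (12) be feasible at $t=0$. Then it is feasible at all times, and the closed loop satisfies (3). If in addition $1/\mu>\sup_{(x,u)\in\mathcal Z}\|D(x,u)\|^2$, then there are $\gamma_0,\gamma_1,\gamma_2>0$ such that, for all $T\in\mathbb N$,
$$\sum_{t=0}^T\|x_t\|^2\le\gamma_0\|x_0\|^2+\gamma_1\|\hat\theta_0-\theta^*\|^2+\gamma_2\sum_{t=0}^T\|d_t\|^2.\tag{14}$$
The constants depend only on the offline data.

*Proof.* We establish feasibility (Part I), derive a cost inequality (Part II), sum it (Part III), and bound the initial plan (Part IV).

**Part I.** Feasibility: Suppose that (12) is feasible at time $t$. Since $\theta^*\in\Theta_t$, inequality (8) gives
$$|x_{t+1}-f_{\bar\theta_t}(x_t,v^*_{0|t})|\le\eta_tg(x_t,v^*_{0|t})+\bar d.$$
This is the hypothesis on $x^+$ in Proposition 1. As $\Theta_{t+1}\subseteq\Theta_t$, we obtain
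$$\zeta_t:=(x_{t+1},S\mathbf v_t^*)\in\mathcal F(\Theta_{t+1}).$$
Thus (12) is feasible at all times, and (11) at $k=0$ gives (3).

**Part II.** Cost inequality: Let $V_t:=J_{\hat\theta_t}(\xi_t)$ and $\hat\zeta_t:=(f_{\hat\theta_t}(x_t,v^*_{0|t}),S\mathbf v_t^*)$. Then $\zeta_t-\hat\zeta_t=(\tilde x_t,0)$ and $\|\hat\zeta_t\|\lesssim\|\xi_t\|\lesssim1$. Since $W_\theta$ is bounded and Lipschitz on $\Theta_0$,
$$\begin{aligned}
J_{\hat\theta_{t+1}}(\zeta_t)-J_{\hat\theta_t}(\hat\zeta_t)
&=(\zeta_t-\hat\zeta_t)^\top W_{\hat\theta_{t+1}}(\zeta_t+\hat\zeta_t)+\hat\zeta_t^\top(W_{\hat\theta_{t+1}}-W_{\hat\theta_t})\hat\zeta_t\\
&\lesssim\varepsilon_t(\|\xi_t\|+\varepsilon_t).
\end{aligned}\tag{15}$$

Define the *revision* $\mathbf r_{t+1}:=\mathbf v^*_{t+1}-S\mathbf v_t^*$, so that $\xi_{t+1}-\zeta_t=(0,\mathbf r_{t+1})$. Fix $\alpha>0$ with $Q\succeq\alpha I$ and $W_\theta\succeq\alpha I$ on $\Theta_0$. The feasible set of (12) at time $t+1$ is convex and contains $\zeta_t$. Its point nearest to the origin in the $W_{\hat\theta_{t+1}}$-norm is $\xi_{t+1}$. Hence (1) gives
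$$V_{t+1}+\alpha\|\mathbf r_{t+1}\|^2\le J_{\hat\theta_{t+1}}(\zeta_t).\tag{16}$$
By (13), $J_{\hat\theta_t}(\hat\zeta_t)\le V_t-\alpha\|x_t\|^2$. Together with (15) and (16), this yields
$$V_{t+1}-V_t+\alpha\big(\|x_t\|^2+\|\mathbf r_{t+1}\|^2\big)\lesssim\varepsilon_t(\|\xi_t\|+\varepsilon_t).\tag{17}$$

**Part III.** Summation: Set $\mathbf r_0:=\mathbf v_0^*$ and $\mathbf r_t:=0$ for $t<0$. Since $S^N=0$ and $\|S\|\le1$,
$$\mathbf v_t^*=\sum_{k=0}^{N-1}S^k\mathbf r_{t-k},\qquad\text{and so}\qquad\|\mathbf v_t^*\|^2\le N\sum_{k=0}^{N-1}\|\mathbf r_{t-k}\|^2.$$
Let $X:=(\sum_{t=0}^T\|\xi_t\|^2)^{1/2}$ and $E:=(\sum_{t=0}^T\varepsilon_t^2)^{1/2}$. Sum (17) over $t=0,\dots,T$, and use $V_{T+1}\ge0$, $V_0+\|\mathbf r_0\|^2\lesssim\|\xi_0\|^2$ and the Cauchy–Schwarz inequality. This gives
$$X^2\le N^2\sum_{t=0}^T\big(\|x_t\|^2+\|\mathbf r_t\|^2\big)\lesssim\|\xi_0\|^2+EX+E^2.$$
If $C$ is the implied constant, then $CEX\le\frac12X^2+\frac12C^2E^2$. Hence
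$$\sum_{t=0}^T\|x_t\|^2\le X^2\lesssim\|\xi_0\|^2+E^2.\tag{18}$$
By (3) and the condition on $\mu$, Lemma 2 bounds $E^2$ as required. It remains to show that $\|\xi_0\|\lesssim\|x_0\|$.

**Part IV.** Initial plan: Starting from $\xi_0$, apply Proposition 1 repeatedly with $\Theta'=\Theta=\Theta_0$ and $x^+=f_{\bar\theta_0}(x,v_0)$. After $N$ steps the inputs vanish. From then on, each step multiplies the state by $A_{cl,\bar\theta_0}$, which is Schur stable by (6). These feasible plans converge to zero, so the closed set $\mathcal F(\Theta_0)$ contains the origin. We can therefore write
$$\mathcal F(\Theta_0)=\{(x,\mathbf v)\mid\Gamma_xx+\Gamma_v\mathbf v\le b\},\qquad b\ge0,$$
where $\Gamma_x,\Gamma_v,b$ depend only on the offline data.

Hoffman's bound [9] states that for every matrix $\Gamma$ there is a constant $\kappa$ with the following property. Every solvable system $\Gamma\mathbf v\le\beta$ has a solution with $\|\mathbf v\|\le\kappa\|\max\{-\beta,0\}\|$, where the maximum is componentwise.

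Take $\Gamma=\Gamma_v$ and $\beta=b-\Gamma_xx_0$. Since $b\ge0$, we obtain a feasible plan $(x_0,\mathbf v)$ with $\|\mathbf v\|\le\kappa\|\Gamma_xx_0\|$. By optimality,
$$\alpha\|\xi_0\|^2\le V_0\le J_{\hat\theta_0}(x_0,\mathbf v)\lesssim\|x_0\|^2.$$
Together with (5) and (18), this proves (14). ∎

### D. Discussion

The proof of the theorem is complete, and nothing below is needed for it.

**Remark 1** (The two projections). Both applications of (1) keep a term that is usually discarded.

In (16), this term is the revision. Without it, the cross term $\varepsilon_t\|\xi_t\|$ in (17) would have to be absorbed by $\|x_t\|^2$ alone. That is why the usual argument needs $V_t\lesssim\|x_t\|^2$ at all times.

In Lemma 2, the term is $\|\hat\theta_{t+1}-y_t\|^2$. For a projection onto a fixed set, non-expansiveness bounds the parameter increment by the prediction error, as in [6, Thm. 1] and [10, Prop. 1]. In (4), however, $\hat\theta_t$ need not lie in $\Theta_{t+1}$. The retained term accounts for the resulting displacement.

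**Remark 2** (General terminal sets). Let $\mathcal X_f$ be any set satisfying Assumption 3, so that (12) need not be a QP. Suppose that its minimum is attained whenever it is feasible. Proposition 1 and Part I are unaffected. The bound (14) also remains true if $\mathbb D\ne\{0\}$, that is, if $\bar d>0$.

To see this, take the plans $(x^{(k)},0)\in\mathcal F(\Theta_0)$ with $x^{(k)}\to0$ constructed in Part IV. If $|x|<\bar d$, then $|x-A_{cl,\bar\theta_0}x^{(k)}|\le\bar d$ for large $k$. Proposition 1 then gives $(x,0)\in\mathcal F(\Theta_t)$ for every $t$.

It follows that $\|\xi_t\|\lesssim\|x_t\|$ for all $t$: by optimality if $|x_t|<\bar d$, and by $\|\xi_t\|\lesssim1$ otherwise. Optimality alone gives (16) and (17) without the revision term. Summing yields
$$X^2\lesssim\sum_{t=0}^T\|x_t\|^2\lesssim\|x_0\|^2+EX+E^2,$$
and (14) follows as before.

## IV. Example

Theorem 1 and Remark 2 leave out the case in which $\mathcal X_f$ is not polyhedral and $\mathbb D=\{0\}$. In that case, constants independent of $x_0$ need not exist.

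Take a known, undisturbed system ($\eta_0=0$, $\mathbb D=\{0\}$) with $A=\operatorname{diag}(\frac12,\frac14)$ and $B=(1,0)^\top$. Let $K=0$, $Q=I$, $R=1$, $P=2I$, $N=1$, $\mathcal Z=[-1,1]^3$, $\mathcal P=[-1,1]^2$, and
$$\mathcal X_f=\{(x,0)\mid0\le[x]_2\le[x]_1^2\le1\}.$$
Assumptions 1 and 2 hold. Assumption 3 holds because $\mathcal X_f$ satisfies the constraints and is invariant under $(x,0)\mapsto(Ax,0)$.

For $x_0=(0,4a^2)$ with $0<a\le\frac12$, the next state is $x_1=(u_0,a^2)$. The feasible inputs are exactly those with $a^2\le u_0^2\le1$. Hence $\|x_1\|^2/\|x_0\|^2\ge1/(16a^2)$, which is unbounded as $a\to0$, while the last two terms of (14) vanish.

## V. Conclusion

We have proved the closed-loop guarantees of [1] for the original QP under the original assumptions. Recursive feasibility reduces to the monotonicity of one tube update. The finite $\mathcal L_2$ gain reduces to two uses of the Pythagorean inequality, the nilpotency of the shift, and Hoffman's bound at the initial time.
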